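# On the Cost of Convexifying a Quasiconvex Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a convex objective must be optimized if it is to replace a quasiconvex objective $f$, within an error $\varepsilon$, over all compact subsets of a given compact convex set. Let $1/\kappa$ be the relative accuracy needed for the best convex replacement. If $f$ is continuously differentiable and has no critical points, we prove that $\varepsilon\ln\kappa$ converges to an explicit integral over the flat pieces of the level surfaces. If the gradient is Lipschitz and the level sets are compact, we find the order of $\ln\kappa$ for each individual function, on any compact range of noncritical levels. On the unit ball in a fixed dimension $n\ge2$, the worst case of $\ln\kappa$ over functions with values in $[0,1]$ and a fixed Lipschitz constant greater than 1 is asymptotic to $\frac{n-1}{n+1}\varepsilon^{-1}\ln\varepsilon^{-1}$. Over all continuous quasiconvex functions, with the error measured by distance, it has order $\varepsilon^{-(n+1)/2}$.

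## 1 Introduction

Let $f$ be a continuous quasiconvex function on a compact convex set $\Omega\subset\mathbb R^n$. For an arbitrary compact set $D\subset\Omega$, consider the problems

$$f(x)\longrightarrow\max,\quad x\in D, \tag{1.1}$$

$$f(x)\longrightarrow\min,\quad x\in D. \tag{1.2}$$

Enkhbat and Ibaraki [10] gave global optimality conditions for both problems when $f$ is differentiable and quasiconvex. Their algorithms, however, require a strongly convex objective. Since the solutions depend only on the order induced by $f$, it is natural to look for a convex function that induces the same order. In economics, this is the question of representing a convex preference by a concave utility.

The question goes back to de Finetti [8] and Fenchel [11, 12], who showed that such a function need not exist. The standard example has straight level lines that are not parallel [1, 2, 17]. Necessary and sufficient conditions for exact convexification were given by Kannai [14]; see also Debreu [7] and Connell and Rasmusen [6]. The convexifiable class is still used as a model for quasiconvex functions [16].

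Approximate convexification behaves differently. Kannai [13] and Mas-Colell [15] proved that, under the usual assumptions of consumer theory, preferences with a concave utility are dense among convex preferences. There are also interpolation theorems for finite data [18] and for nested convex sets [4]. To our knowledge, the cost of the approximation has not been determined.

We measure it as follows. Call a convex function $g$ an *$\varepsilon$-substitute* for $f$ if, for every $D$, solving (1.1) or (1.2) for $g$ with error less than 1 solves it for $f$ with error less than $\varepsilon$. Let $\kappa$ be the infimum of $\sup g-\inf g$ over all substitutes. Thus $\log_2\kappa$ is the number of binary digits to which the convex problem must be solved. We prove four results as $\varepsilon\to0$.

1. If $f$ is continuously differentiable and quasiconvex near $\Omega$, and $f'\neq0$ on $\Omega$, then
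$$\lim_{\varepsilon\to0}\varepsilon\ln\kappa=\int_{\min f}^{\max f}\sigma(R(t))\,dt,\qquad \sigma(R)=\frac{\ln R}{R-1}-1-\ln\frac{\ln R}{R-1}. \tag{1.3}$$
Here $\sigma(1)=0$, and $R(t)$ is the largest ratio of gradient norms on a segment in $\Omega$ along which $f=t$ (Theorem 3.1). So the mechanism of the standard example is the only source of a cost exponential in $1/\varepsilon$.

2. If the gradient is Lipschitz and the level sets are compact, then on a compact range of noncritical levels a similar integral over nearly level segments gives $\ln\kappa$ up to constant factors (Theorem 3.2). This also covers the case where (1.3) vanishes, and it characterizes the functions of polynomial cost in this class.

3. For $M$-Lipschitz functions from the unit ball to $[0,1]$, with $M>1$ and $n\ge2$ fixed, the largest value of $\ln\kappa$ is asymptotic to $\frac{n-1}{n+1}\varepsilon^{-1}\ln\varepsilon^{-1}$ (Theorem 4.1).

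4. For continuous functions on the unit ball, with $n\ge2$ fixed and the error measured by distance, the largest value has order $\varepsilon^{-(n+1)/2}$ (Theorem 4.2).

Three classical ideas enter the proofs. They are de Finetti's comparison of the thicknesses of consecutive layers [8], the exponential change of scale [3, 11], and packings of spherical caps [5, 9]. The number $e^{\sigma(R)}$ is Specht's bound for the ratio of the arithmetic and geometric means [19].

Section 2 states the problem and collects elementary facts. Section 3 treats differentiable functions, with examples from fractional programming. Section 4 treats functions that need not be differentiable.

## 2 CONVEXIFICATION PROBLEM

### 2.1 Definitions and Properties of Level Surfaces

A function $f$ on a convex set is *quasiconvex* if its level sets $L_t(f)=\{x\mid f(x)\le t\}$ are convex. We write $B$ for the closed unit ball and $\operatorname{osc}g=\sup g-\inf g$. Whenever a weight $p\in[0,1]$ is given, $q=1-p$.

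In the next two lemmas, $f$ is quasiconvex and continuously differentiable on an open convex set.

**Lemma 2.1** If $f(x)\le f(z)$, then $\langle f'(z),x-z\rangle\le0$. The inequality is strict if $f(x)<f(z)$ and $f'(z)\ne0$.

**Proof.** The first assertion is well known [1, 10]; it follows by differentiating along $[z,x]$. For the second, apply the first to $x+\tau f'(z)$ with small $\tau>0$. ■

**Lemma 2.2** (a) Suppose that $f'(z)\neq0$, $f(x)\le f(z)$ and $\langle f'(z),x-z\rangle=0$. Then $f$ is constant on $[z,x]$, and its gradient there is a nonnegative multiple of $f'(z)$.

(b) Suppose that $f$ is constant on $[x,y]$ and $f'(x),f'(y)\ne0$. Then $f'(y)=Rf'(x)$ for some $R>0$, and

$$f'(px+qy)=\frac{f'(x)}{p+q/R}.$$

**Proof.** (a) By Lemma 2.1 and continuity, $f\ge f(z)$ on the half-space $\langle f'(z),\cdot-z\rangle\ge0$. By quasiconvexity, every point of $[z,x]$ minimizes $f$ on this half-space. Both assertions follow.

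(b) Put $w=px+qy$ and $t=f(x)$. Part (a) gives $f'(y)=Rf'(x)$ and $f'(w)=\mu f'(x)$. Choose $u$ with $\langle f'(x),u\rangle=1$. At the points $x+\tau u$ and $y+\tau u/R$, the value of $f$ is $t+\tau+o(\tau)$. Quasiconvexity gives $\mu(p+q/R)\tau\le\tau+o(\tau)$. Since $\tau$ may have either sign, $\mu(p+q/R)=1$. ■

The function $\sigma$ of (1.3) is continuous and strictly increasing on $[1,\infty)$. We need two descriptions of it.

**Lemma 2.3** Let $R>1$ and $\alpha=\alpha(R)=\ln R/(R-1)$.

(a) For all real $w$, we have $\min\{e^w,e^{Rw}\}\ge e^{-\sigma(R)}+e^{1-\alpha}w$.

(b) There is $p\in(0,1)$ such that, with $P=pR/(pR+q)$ and $Q=1-P$,

$$pR^{Q}+qR^{-P}=e^{-\sigma(R)}.$$

**Proof.** We have $1/R<\alpha<1$ and $e^{-\sigma(R)}=\alpha e^{1-\alpha}$. The line in (a) is tangent to $e^w$ at $w=1-\alpha$ and to $e^{Rw}$ at $w=1/R-\alpha$.

For (b), take $Q=(1-\alpha)/\ln R\in(0,1)$ and $P=1-Q$. Then $P+QR=1/\alpha$, so we may put $p=\alpha P$ and $q=\alpha QR$. These satisfy $P=pR/(pR+q)$ and $pR^Q+qR^{-P}=\alpha R^Q=\alpha e^{1-\alpha}$. ■

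### 2.2 Problem Statement and Equivalent Conditions

Let $f$ be continuous and quasiconvex on $\Omega$.

**Definition 2.1** A bounded convex function $g:\Omega\to\mathbb R$ is an $\varepsilon$-substitute for $f$ if

$$f(y)\ge f(x)+\varepsilon\quad\Longrightarrow\quad g(y)\ge g(x)+1,\qquad x,y\in\Omega. \tag{2.1}$$

The infimum of $\operatorname{osc}g$ over these functions is denoted by $\kappa(f,\varepsilon)$.

This agrees with the description in Section 1.

**Theorem 2.1** For a bounded convex $g$, condition (2.1) is equivalent to each of the following.

(a) For every compact $D\subset\Omega$ and $z\in D$, the inequality $g(z)>\sup_Dg-1$ implies $f(z)>\max_Df-\varepsilon$.

(b) For every compact $D\subset\Omega$ and $z\in D$, the inequality $g(z)<\inf_Dg+1$ implies $f(z)<\min_Df+\varepsilon$.

**Proof.** To obtain (a) or (b), apply (2.1) to $z$ and a solution of (1.1) or (1.2). Conversely, if a pair $x,y$ violates (2.1), then $D=\{x,y\}$ violates (a) with $z=x$ and (b) with $z=y$. ■

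REMARK **1**. In (a) it is enough to consider convex sets, since $\{x,y\}$ may be replaced by $[x,y]$. In (b) we use nonconvex feasible sets, as allowed in [10].

REMARK **2**. Requiring strong convexity does not change our results. If $g$ is a substitute, then so is $2g+\|x\|^2/\max_\Omega\|\cdot\|^2$.

The *profile* of a substitute $g$ is the nondecreasing function

$$\varphi(t)=\sup\{g(x)\mid f(x)\le t\}.$$

For $t<\min f$ we put $\varphi(t)=\inf g-1$. By (2.1),

$$\varphi(f(x)-\varepsilon)+1\le g(x)\le\varphi(f(x)),\qquad x\in\Omega. \tag{2.2}$$

## 3 DIFFERENTIABLE CASE

### 3.1 Preliminary Results

Throughout this section we assume the following.

**(A)** The function $f$ is quasiconvex and continuously differentiable on an open convex set $U\supset\Omega$. A level $a$ is given with $\min_\Omega f\le a<b=\max_\Omega f$, and $f'\ne0$ on $\Omega_a=\{x\in\Omega\mid f(x)\ge a\}$.

We put $f_a=\max\{f,a\}$ and $\kappa(\varepsilon)=\kappa(f_a,\varepsilon)$. If $f$ has no critical point in $\Omega$, we may take $a=\min_\Omega f$, and then $f_a=f$ on $\Omega$. A larger $a$ allows an interior minimum.

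For $t\in[a,b]$, define

$$R(t)=\max\left\{\frac{\|f'(y)\|}{\|f'(x)\|}\ \middle|\ x,y\in\Omega,\ f=t\text{ on }[x,y]\right\}.$$

By compactness, $R$ is bounded and upper semicontinuous. Also $R\ge1$.

We place the origin at a minimizer of $f$ on $\Omega$ and set

$$k(x)=\langle f'(x),x\rangle.$$

By Lemma 2.1, $k(x)>0$ whenever $f'(x)\ne0$ and $f(x)>f(0)$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $\varepsilon$ or on the substitute.

**Lemma 3.1** Let $t_0\in[a,b]$ and $R'>R(t_0)$. There is $\delta>0$ with the following property. For each $z\in\Omega$ with $|f(z)-t_0|\le\delta$, there is $\mu\in[1/R',1]$ such that

$$f(x)-f(z)\ge\min\{s,R's\},\qquad s=\mu\langle f'(z),x-z\rangle, \tag{3.1}$$

for all $x\in\Omega$ with $|f(x)-f(z)|\le\delta$.

**Proof.** Suppose that the property fails at $z_j$ for $\delta=1/j$. We may assume that $z_j\to z$, so $f(z)=t_0$. Consider the compact convex set

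$$F=\{x\in\Omega\mid f(x)\le t_0,\ \langle f'(z),x-z\rangle=0\}.$$

By Lemma 2.2, on $F$ we have $f=t_0$ and $f'(x)=m(x)f'(z)$. Here $m>0$, $m(z)=1$ and $\max m/\min m\le R(t_0)$. Choose $\mu$ so that $\mu<m<R'\mu$ on $F$.

There are points $x_j$ that violate (3.1) for $z_j$ and this $\mu$, with $\theta_j=f(x_j)-f(z_j)\to0$. We may assume that $x_j\to x$, so $f(x)=t_0$. If $x\notin F$, the right side of (3.1) has a negative limit, which is impossible.

Thus $x\in F$. Choose $u$ with $\langle f'(z),u\rangle=1$. For large $j$ there are numbers $\tau_j\to0$ with $f(x_j-\tau_ju)=f(z_j)$, and $\theta_j=(m(x)+o(1))\tau_j$. Lemma 2.1 gives

$$\langle f'(z_j),x_j-z_j\rangle\le\tau_j\langle f'(z_j),u\rangle.$$

Hence $\theta_j\ge m_j\langle f'(z_j),x_j-z_j\rangle$ with $m_j\to m(x)\in(\mu,R'\mu)$. This implies (3.1) for large $j$, a contradiction. ■

For the lower bounds, we follow the slope of a substitute along one fixed segment. Let $x^*$ maximize $f$ on $\Omega$, and fix $a'\in[a,b)$ with $a'>f(0)$. The function $\rho\mapsto f(\rho x^*)$ is nondecreasing on $[0,1]$. At levels at least $a'$, its derivative $k(\rho x^*)/\rho$ is positive. It therefore has an inverse $\rho(t)$ on $[a',b]$, with $c\le\rho'\le C$.

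Given an $\varepsilon$-substitute $g$ for $f_a$, put $\Phi(t)=g(\rho(t)x^*)$. For $t<b$, let $G(t)$ be the right derivative of the convex function $\rho\mapsto g(\rho x^*)$ at $\rho(t)$. Then $G$ is nondecreasing. From (2.1), (2.2) and convexity we get

$$G(a'+\varepsilon)\ge c/\varepsilon,\qquad \operatorname{osc}g\ge c(b-t)G(t),\qquad \varphi(t-\varepsilon)\le\Phi(t)\le\varphi(t). \tag{3.2}$$

### 3.2 Exact Rate of the Cost

**Theorem 3.1** Under assumption (A),

$$\lim_{\varepsilon\to0}\varepsilon\ln\kappa(\varepsilon)=\int_a^b\sigma(R(t))\,dt.$$

**Proof. Upper bound.** Fix $\eta>0$. Since $\sigma(R(t))$ is bounded and upper semicontinuous, there is a continuous function $\lambda$ on $[a,b]$ with

$$\lambda(t)\ge\sigma(R(t))+3\eta,\qquad \int_a^b\lambda\le\int_a^b\sigma(R(t))\,dt+4\eta(b-a).$$

Extend $\lambda$ continuously by constants, and put

$$\psi(t)=\exp\left(\frac1\varepsilon\int_a^t\lambda\right).$$

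We claim that there is $c_1>0$ such that, for small $\varepsilon$, each $z\in\Omega_a$ has an affine function $\ell_z$ with

$$\ell_z\le\psi\circ f\ \text{ on }\Omega,\qquad \ell_z(z)\ge\psi(f(z)-\varepsilon)+c_1. \tag{3.3}$$

By compactness of $[a,b]$, it suffices to prove this for $f(z)$ near a given level $t_0$. Choose $R''>R'>R(t_0)$ with $\sigma(R'')\le\sigma(R(t_0))+\eta$. Take $\delta$ from Lemma 3.1. Decrease it so that on $[t_0-2\delta,t_0+2\delta]$ we have $\lambda_0\le\lambda\le\lambda_0R''/R'$, for some $\lambda_0\ge\lambda(t_0)-\eta$.

Let $z\in\Omega_a$ and $t=f(z)$, with $|t-t_0|\le\delta$. With $\mu$ from Lemma 3.1, define

$$w(x)=\frac{\lambda_0\mu}{\varepsilon}\langle f'(z),x-z\rangle,\qquad \ell_z(x)=\psi(t)\left(e^{-\sigma(R'')}+e^{1-\alpha(R'')}w(x)\right).$$

We check the first inequality of (3.3) in three cases.

*Case a:* $|f(x)-t|\le\delta$. By (3.1), $\ln(\psi(f(x))/\psi(t))\ge\min\{w(x),R''w(x)\}$, and Lemma 2.3(a) applies.

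*Case b:* $f(x)>t+\delta$. Then $\psi(f(x))/\psi(t)\ge e^{\lambda_0\delta/\varepsilon}$, whereas $\ell_z(x)/\psi(t)\le C/\varepsilon$.

*Case c:* $f(x)<t-\delta$. Lemma 2.1 and compactness give $\langle f'(z),x-z\rangle\le-c$. Hence $\ell_z(x)<0$ for small $\varepsilon$.

For $\varepsilon\le\delta$ we also have

$$\ell_z(z)-\psi(t-\varepsilon)\ge\psi(t)\left(e^{-\sigma(R'')}-e^{-\lambda_0}\right).$$

Since $\psi(t)\ge1$ and $\lambda_0\ge\sigma(R'')+\eta$, this proves (3.3).

Now let $g=c_1^{-1}\max\{0,\sup_z\ell_z\}$. This function is convex, and $0\le c_1g\le\psi\circ f$. If $f_a(y)\ge f_a(x)+\varepsilon$, then

$$c_1g(y)\ge\psi(f(y)-\varepsilon)+c_1\ge c_1g(x)+c_1.$$

Thus $\kappa(\varepsilon)\le\psi(b)/c_1$. Letting $\varepsilon\to0$ and then $\eta\to0$ gives the upper bound.

**Lower bound.** Fix $a'\in(a,b)$, a number $\eta\in(0,1)$, and then a large number $K$. Let $g$ be an $\varepsilon$-substitute with profile $\varphi$. Put $t_j=a'+\varepsilon+jK\varepsilon$. For $j\ge0$ with $t_{j+2}\le b$, let $R_j$ be the maximum of $R(t)$ on $[t_{j+1},t_{j+2}]$. We shall show that, for small $\varepsilon$,

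$$\ln\frac{G(t_{j+1})}{G(t_j)}\ge K\,\frac{\sigma(R_j)-\eta}{1+2\eta}-\ln K-C, \tag{3.4}$$

where $C$ may depend on $a'$ and $\eta$, but not on $K$. Since $G$ is nondecreasing, we may assume that $\sigma(R_j)\ge\eta$.

Choose a segment $[x,y]\subset\Omega$ on which $f=\bar t\in[t_{j+1},t_{j+2}]$ and $f'(y)=R_jf'(x)$. Then $k(y)=R_jk(x)$. Take $p,P,Q$ from Lemma 2.3(b) for $R_j$, and put

$$\lambda=\frac{\sigma(R_j)}{1+2\eta},\qquad H=\frac{\ln R_j}{\lambda}\le C.$$

For $0\le\xi\le2K\varepsilon$ and $\zeta=\xi+H\varepsilon$, the points

$$x'=(1-\xi/k(x))x,\qquad y'=(1-\zeta/k(y))y$$

belong to $\Omega$. By Lemma 2.2(b) and the uniform continuity of $f'$,

$$f(x')=\bar t-\xi+o(\varepsilon),\qquad f(y')=\bar t-\zeta+o(\varepsilon),\qquad f(px'+qy')=\bar t-P\xi-Q\zeta+o(\varepsilon).$$

The errors are uniform in $j$ and $\xi$. Convexity of $g$ and (2.2) therefore give

$$\varphi\big(\bar t-P\xi-Q\zeta-(1+\eta)\varepsilon\big)\le p\,\varphi(\bar t-\xi+\eta\varepsilon)+q\,\varphi(\bar t-\zeta+\eta\varepsilon).$$

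Put $A=(QH+1+2\eta)\varepsilon$ and $A'=(PH-1-2\eta)\varepsilon$. Varying $\xi$, we obtain

$$\varphi(t)\le p\,\varphi(t+A)+q\,\varphi(t-A'),\qquad t_j\le t\le t_{j+1}-\varepsilon-A. \tag{3.5}$$

Lemma 2.3(b) gives

$$pe^{\lambda A/\varepsilon}+qe^{-\lambda A'/\varepsilon}=1. \tag{3.6}$$

In particular, $A'>0$.

Consider a random walk $X$ that starts at $t_j+2\varepsilon$ and takes steps $+A$ and $-A'$ with probabilities $p$ and $q$. Stop it when it leaves the interval in (3.5). By (3.6), $e^{\lambda X/\varepsilon}$ is a bounded martingale. So the probability of leaving at the top is at most

$$e^{-\lambda(K-3-A/\varepsilon)}\le Ce^{-\lambda K}.$$

By (3.5), $\varphi(X)$ is a bounded submartingale. Hence

$$\varphi(t_j+2\varepsilon)-\varphi(t_j)\le Ce^{-\lambda K}\big(\varphi(t_{j+1}-\varepsilon)-\varphi(t_j)\big).$$

By (3.2), the left side is at least $\Phi(t_j+2\varepsilon)-\Phi(t_j+\varepsilon)\ge c\varepsilon G(t_j)$. The difference on the right is at most $\Phi(t_{j+1})-\Phi(t_j)\le CK\varepsilon G(t_{j+1})$. This proves (3.4).

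Finally, $K\varepsilon\,\sigma(R_j)\ge\int_{t_{j+1}}^{t_{j+2}}\sigma(R(t))\,dt$. Summing (3.4) and using (3.2), we find

$$\liminf_{\varepsilon\to0}\varepsilon\ln\kappa(\varepsilon)\ge\frac1{1+2\eta}\int_{a'}^b\sigma(R(t))\,dt-(b-a)\left(\eta+\frac{\ln K+C}{K}\right).$$

Let $K\to\infty$, then $\eta\to0$, and then $a'\to a$. ■

**Corollary 3.1** Under assumption (A), $\ln\kappa(\varepsilon)=o(1/\varepsilon)$ if and only if, for almost every $t\in[a,b]$, the gradient is constant on each segment in $\Omega$ along which $f=t$.

**Example 3.1** Consider the linear fractional function

$$f(x)=\frac{x_2}{x_1},\qquad \Omega=\{x\in\mathbb R^2\mid 1\le x_1\le R,\ 0\le x_2\le x_1\},$$

where $R>1$. Here $R(t)=R$ on $[0,1]$, so $\ln\kappa(\varepsilon)\sim\sigma(R)/\varepsilon$. For $R=10$, the best convex substitute needs asymptotically about $0.89/\varepsilon$ binary digits.

Nearly optimal substitutes are explicit. The function

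$$g(x)=x_1\exp\frac{\lambda x_2/\varepsilon+R\alpha(R)}{x_1}$$

is convex, being the perspective of an exponential. The oscillation of $\ln g-\lambda f/\varepsilon$ on $\Omega$ equals $\sigma(R)$. Hence, for each fixed $\lambda>\sigma(R)$, a constant multiple of $g$ is an $\varepsilon$-substitute.

### 3.3 Order of the Cost for a Lipschitz Gradient

Theorem 3.1 gives no order of growth when its integral vanishes. We obtain the order under a stronger assumption.

**(B)** In addition to (A), $f'$ is locally Lipschitz, the compact set $\Omega$ equals $\{x\in U\mid f(x)\le b\}$, and $a>\min_\Omega f$.

For small $\delta_0>0$, the set $\{x\in U\mid a-\delta_0\le f(x)\le b+\delta_0\}$ is then compact. On it, $k$ is Lipschitz and $c\le k\le C$. For $t$ near $[a,b]$ and small $\varepsilon$, define

$$r_\varepsilon(t)=\max\left\{\ln\frac{k(y)}{k(x)}\ \middle|\ |f-t|\le\varepsilon\text{ on }[x,y]\subset U\right\},\qquad I(\varepsilon)=\frac1\varepsilon\int_a^br_\varepsilon(t)^2\,dt.$$

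On $[a,b]$, the function $r_\varepsilon$ decreases to $\ln R$ as $\varepsilon\to0$.

**Theorem 3.2** Under assumption (B), there are constants $c,C>0$, depending on $f,a,b$, such that for all small $\varepsilon$,

$$c\left(\ln\frac1\varepsilon+I(\varepsilon)\right)\le\ln\kappa(\varepsilon)\le C\left(\ln\frac1\varepsilon+I(\varepsilon)\right).$$

To prepare the proof, divide $[a,b]$ into $\lceil\varepsilon^{-1/2}\rceil$ intervals $W_j$ of equal length $h$. Thus $h$ has order $\sqrt\varepsilon$. Put

$$r_j=\sqrt\varepsilon+\max\{r_\varepsilon(t)\mid\operatorname{dist}(t,W_j)\le h\},\qquad J=\varepsilon^{-1/2}\sum_jr_j^2.$$

Along a segment, $f$ is first nonincreasing and then nondecreasing. So a segment on which $f$ has oscillation $\omega$ splits into at most $2+2\omega/\varepsilon$ pieces, on each of which the oscillation is at most $\varepsilon$. We refer to this as *splitting*.

**Lemma 3.2** Let $|f-t|\le\varepsilon$ on $[x,y]$, where $\operatorname{dist}(t,[a,b])\le h$. For $|\xi|,|\zeta|\le3h$, put

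$$x_\xi=(1+\xi/k(x))x,\qquad y_\zeta=(1+\zeta/k(y))y.$$

Then, uniformly in all these data and in $p\in[0,1]$,

$$f(px_\xi+qy_\zeta)=t+P\xi+(1-P)\zeta+O(\varepsilon),\qquad P=\frac{p/k(x)}{p/k(x)+q/k(y)}.$$

**Proof.** Let $w=px+qy$ and $\tau=p\xi/k(x)+q\zeta/k(y)$. We have $px_\xi+qy_\zeta=(1+\tau)w'$, where $w'\in[x,y]$ and $\|w'-w\|=O(\sqrt\varepsilon)$. Since $f'$ is Lipschitz,

$$f(px_\xi+qy_\zeta)=t+\tau k(w)+O(\varepsilon)=t+\mu\big(P\xi+(1-P)\zeta\big)+O(\varepsilon),$$

where $\mu=k(w)(p/k(x)+q/k(y))$. For $p=0$ and $p=1$ we have $\mu=1$. Quasiconvexity with $\xi=\zeta=\pm h$ now gives $|\mu-1|h\le C\varepsilon$ for every $p$. ■

**Lemma 3.3** For small $\varepsilon$, we have $c(1+I(\varepsilon))\le J\le C(1+I(\varepsilon))$.

**Proof.** The first inequality follows from the definitions. For the second, fix a large constant $C_1$. The indices with $r_j<C_1\sqrt\varepsilon$ contribute a bounded amount to $J$.

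For any other index, choose a segment from the definition of $r_j$, at a level $t$, with $\ln(k(y)/k(x))\ge r_j/2$. Given $t'\in W_j$, put $\xi=t'-t$. Lemma 3.2 shows that $|f-t'|\le C\varepsilon$ on $[x_\xi,y_\xi]$. Also $\ln(k(y_\xi)/k(x_\xi))\ge r_j/4$ if $C_1$ is large.

Splitting gives a piece on which $f$ has oscillation at most $\varepsilon$ and $\ln k$ changes by at least $cr_j$. Hence $r_\varepsilon\ge cr_j$ on an interval of length $\varepsilon$ within distance $C\varepsilon$ of $t'$. Since $t'\in W_j$ was arbitrary, $\int_{W_j}r_\varepsilon^2\ge chr_j^2$. Summing over $j$ completes the proof. ■

Define the continuous functions

$$\bar r(t)=\max_j\,r_j\,2^{-\operatorname{dist}(t,W_j)/h},\qquad H(t)=\frac{c_0\varepsilon}{\bar r(t)},$$

where $c_0$ is a small constant. We have $\bar r\ge r_j$ on $W_j$, and $\bar r$ changes by a factor of at most 2 over a distance $h$. Moreover,

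$$\frac1\varepsilon\int_{\mathbb R}\bar r^2\le CJ,\qquad H(t)\le c_0\sqrt\varepsilon\le h\quad\text{for }t\in[a,b]. \tag{3.7}$$

**Lemma 3.4** For a sufficiently small $c_0$ and all small $\varepsilon$, the following holds. If $z\in\Omega_a$, $x\in\Omega$ and $\theta=f(x)-f(z)$ satisfies $|\theta|\le H(f(z))$, then

$$\langle f'(z),x-z\rangle\le\theta+\varepsilon/2. \tag{3.8}$$

If $\theta<0$, then also $\langle f'(z),x-z\rangle\le-c_2|\theta|$, with a constant $c_2>0$.

**Proof.** Write $x=(1+\tau)x'$, where $f(x')=f(z)$ and $\tau=\theta/k(x')+O(\theta^2)$. By Lemma 2.1, $\gamma=\langle f'(z),z-x'\rangle\ge0$. We have

$$\langle f'(z),x-z\rangle=\tau k(z)-(1+\tau)\gamma.$$

This proves the last assertion. It also gives

$$\langle f'(z),x-z\rangle\le\theta+C|\theta|\left|\ln\frac{k(z)}{k(x')}\right|+C\theta^2-\frac\gamma2. \tag{3.9}$$

The logarithm is bounded, so (3.8) follows if $\gamma\ge C'|\theta|$ for a large constant $C'$.

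Suppose that $\gamma<C'|\theta|$. For $w\in[z,x']$, the point $k(z)w/(k(z)-\gamma)$ lies in the half-space $\langle f'(z),\cdot-z\rangle\ge0$, where $f\ge f(z)$. Its distance from $w$ is at most $C\gamma$. Hence $f(z)-C\gamma\le f\le f(z)$ on $[z,x']$, and $C\gamma\le h$ when $c_0$ is small. Splitting gives

$$\left|\ln\frac{k(z)}{k(x')}\right|\le C\left(1+\frac\gamma\varepsilon\right)\bar r(f(z)).$$

The right side of (3.9) is therefore at most $\theta+Cc_0(\varepsilon+\gamma)-\gamma/2$. For small $c_0$ this proves (3.8). ■

**Proof of Theorem 3.2.** By Lemma 3.3, we may replace $I(\varepsilon)$ by $J$.

**Lower bound.** Let $g$ be an $\varepsilon$-substitute, and define $\rho,\Phi,G$ with $a'=a$. Now $\rho'$ is Lipschitz. By (3.2), $\Phi$ is increasing above the level $a+\varepsilon$. By (2.1),

$$\Phi(f(v)-\varepsilon)\le g(v)\le\Phi(f(v)+\varepsilon)$$

whenever $f(v)\pm\varepsilon\in[a,b]$.

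Consider an index with $r_j\ge C_1\sqrt\varepsilon$, where $C_1$ is large. Choose a segment as in Lemma 3.3, so that $r=\ln(k(y)/k(x))\ge r_j/2$. For $p=1/2$, the weight in Lemma 3.2 satisfies $P\ge1/2+cr$.

Let $s$ and $s+T$ lie in the middle third of $W_j$. Apply Lemma 3.2 with $t+\xi=s+T-C\varepsilon$ and $t+\zeta=s-C\varepsilon$. For a suitable $C$, convexity of $g$ gives

$$2\Phi(s')\le\Phi(s)+\Phi(s+T),\qquad s'=s+PT-2C\varepsilon,$$

as long as $s'\ge s$. Take $T=C_2\varepsilon/r$, with $C_2$ so large that $s'\ge s+(1/2+cr/2)T$. Since $s'<s+T$, we obtain

$$G(s)\big(\rho(s')-\rho(s)\big)\le\Phi(s')-\Phi(s)\le\Phi(s+T)-\Phi(s')\le G(s+T)\big(\rho(s+T)-\rho(s')\big).$$

Thus $\ln(G(s+T)/G(s))\ge cr-CT$. If $C_1$ is large enough, this is at least $cr/2$, and $T\le h/3$.

The middle third of $W_j$ contains $\lfloor h/(3T)\rfloor$ consecutive steps of length $T$. Across it, $\ln G$ therefore increases by at least $cr_j^2/\sqrt\varepsilon$. The remaining indices contribute a bounded amount to $J$, so

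$$\ln\frac{G(b-h/3)}{G(a+h/3)}\ge cJ-C. \tag{3.10}$$

Together with (3.2), this gives $\ln\operatorname{osc}g\ge cJ+\frac12\ln(1/\varepsilon)-C$.

**Upper bound.** Let $\lambda=C_3\bar r^{\,2}/\varepsilon$, where $C_3$ is large. Define an increasing convex function $\psi$ by

$$\psi''=\lambda\psi',\qquad\psi(a)=0,\qquad\psi'(a)=1.$$

For $z\in\Omega_a$ and $t=f(z)$, put

$$\ell_z(x)=\psi(t)+\psi'(t)\langle f'(z),x-z\rangle.$$

Call $z$ *admissible* for $x\in\Omega$ if $|f(x)-t|\le H(t)$. Let $g(x)$ be the maximum of 0 and of the values $\ell_z(x)$ over admissible $z$. The admissible pairs form a compact set, so $g$ is upper semicontinuous. By the choice $z=x$ when $x\in\Omega_a$, and by (3.8) and the convexity of $\psi$,

$$\psi(f_a(x))\le g(x)\le\psi(f_a(x)+\varepsilon/2). \tag{3.11}$$

We claim that $\ell_z(x)<\psi(f(x))$ whenever $|f(x)-t|=H(t)$. Write $H=H(t)$ and $\lambda_1=\lambda(t)/4$. Then $\lambda\ge\lambda_1$ on $[t-H,t+H]$, and $\lambda_1H^2=C_3c_0^2\varepsilon/4$.

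If $f(x)=t+H$, then

$$\psi(t+H)-\psi(t)\ge\psi'(t)\left(H+\lambda_1H^2/2\right),$$

and the claim follows from (3.8) for large $C_3$. If $f(x)=t-H$, then

$$\psi(t)-\psi(t-H)\le\psi'(t)\,\frac{1-e^{-\lambda_1H}}{\lambda_1}.$$

When $\lambda_1H\ge1/c_2$, the fraction is less than $c_2H$. Otherwise it is at most $H-c\lambda_1H^2$, which is less than $H-\varepsilon/2$ for large $C_3$. In both cases Lemma 3.4 proves the claim.

Consequently, if $g(x)>0$, the maximum defining $g(x)$ is attained at a point $z$ with $|f(x)-f(z)|<H(f(z))$. This $z$ is admissible for all points near $x$. Thus $g$ has a local affine minorant touching it at $x$. If $g(x)=0$, the zero function is such a minorant.

These properties imply that $g$ is convex. Otherwise, on some segment, $g$ minus its affine interpolant at the endpoints has a positive maximum. Take the first point of the segment at which this maximum is attained. The local affine minorant of the difference at that point must be constant along the segment. The maximum is then attained earlier, a contradiction.

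Since $\psi'\ge1$ above $a$, inequality (3.11) shows that $2g/\varepsilon$ is an $\varepsilon$-substitute for $f_a$. By (3.7), $\psi'\le e^{CJ}$. Hence $\kappa(\varepsilon)\le Ce^{CJ}/\varepsilon$. ■

**Corollary 3.2** Assume (B).

(a) The cost $\kappa(\varepsilon)$ is bounded by a power of $1/\varepsilon$ as $\varepsilon\to0$ if and only if $I(\varepsilon)=O(\ln(1/\varepsilon))$.

(b) There is an increasing bi-Lipschitz function $\psi$ on $[a,b]$ with $\psi\circ f_a$ convex on $\Omega$ if and only if $I(\varepsilon)=O(1)$.

**Proof.** Part (a) follows from Theorem 3.2. We prove (b).

**Necessity.** For a suitable $C$, the function $C\psi(f_a)/\varepsilon$ is an $\varepsilon$-substitute. For it, the ratio in (3.10) is bounded independently of $\varepsilon$. So $J$ is bounded.

**Sufficiency.** The functions $\psi$ in the proof of the upper bound satisfy $1\le\psi'\le C$ above $a$. As $\varepsilon\to0$, a subsequence converges uniformly on $[a,b]$. By (3.11), the composition of the limit with $f_a$ is a limit of convex functions. ■

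Part (b) complements the criteria for exact convexification in [14].

**Example 3.2** Strict convexity of the level sets does not ensure a polynomial cost. For an even integer $d\ge4$, let

$$f(x)=\frac{x_1^d+x_2^d}{(1+x_1)^d},\qquad U=\{x\in\mathbb R^2\mid x_1>-1\},\qquad 0<a<b<1.$$

This is a power of a fractional objective with convex numerator and affine denominator. The substitution $v=x/(1+x_1)$ maps segments to segments and gives

$$f=v_1^d+v_2^d,\qquad k=d\,(1-v_1)f.$$

A segment with $|f-t|\le\varepsilon$ has length $O(\varepsilon^{1/d})$, by the uniform convexity of $v_1^d+v_2^d$. This order is attained on the line $v_2=t^{1/d}$. Thus $r_\varepsilon$ has order $\varepsilon^{1/d}$, and $\ln\kappa(\varepsilon)$ has order $\varepsilon^{-1+2/d}$.

**Example 3.3** A single degenerate point can force a superpolynomial cost. Assume (B) and $f\in C^4$. Suppose that $a<t_0=f(z)<b$ and that a vector $e$ satisfies

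$$\langle f'(z),e\rangle=0,\qquad\langle f''(z)e,e\rangle=0,\qquad f''(z)e\ne0.$$

This violates a second order necessary condition for convexification [11]. We show that $\ln\kappa(\varepsilon)\ge c\,\varepsilon^{-1/4}$.

The Hessian is positive semidefinite on the tangent space at $z$. So $f''(z)e$ is a nonzero multiple of $f'(z)$, and the derivative of $k$ at $z$ in the direction $e$ is nonzero.

Near $z$, write the level curves in the plane spanned by $e$ and $z$ as $se+Y(s,t)z$. The function $-Y_{ss}$ is nonnegative, of class $C^2$, and zero at $(0,t_0)$. Hence it is $O(s^2+(t-t_0)^2)$. For $|t-t_0|\le\varepsilon^{1/4}$, the chord over $|s|\le c\varepsilon^{1/4}$ therefore satisfies $|f-t|\le\varepsilon$. Thus $r_\varepsilon(t)\ge c\varepsilon^{1/4}$ at these levels, and $I(\varepsilon)\ge c\varepsilon^{-1/4}$.

## 4 NONDIFFERENTIABLE CASE

In this section $\Omega=B$, and the dimension $n\ge2$ is fixed.

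### 4.1 Preliminary Results for Nested Convex Sets

**Lemma 4.1** Let $K_0\subset\dots\subset K_m\subset B$ be nonempty compact convex sets. Let $\delta_j$ be the Hausdorff distance between $K_j$ and $K_{j+1}$. Then $\sum_j\delta_j^{(n+1)/2}\le C$, where $C$ depends only on $n$.

**Proof.** Suppose that $\delta_j>0$. Take $y\in K_{j+1}$ at distance $\delta_j$ from $K_j$, and let $u$ be the unit vector from its projection on $K_j$ towards $y$. Then

$$K_j+B\subset\{x\mid\langle u,x-y\rangle\le1-\delta_j\}.$$

So $(K_{j+1}+B)\setminus(K_j+B)$ contains a cap of height $\delta_j$ of the unit ball $y+B$. Its volume is at least $c\,\delta_j^{(n+1)/2}$. These set differences are disjoint and lie in $2B$. ■

**Lemma 4.2** Fix $\beta\in(0,1)$. For all small $\delta>0$, there are compact convex sets $P_0\subset\dots\subset P_m\subset\beta B$, with $m\ge c\,\delta^{-(n+1)/2}$, that have the following property. For $1\le j<m$, there are a point $y_j$ and a unit vector $u_j$ such that

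$$y_j\in P_{j-1},\qquad y_j+\delta u_j\in P_{j+1},\qquad\langle u_j,x-y_j\rangle\le0\ \text{ for all }x\in P_j.$$

**Proof.** A maximal separated subset of the sphere gives unit vectors $e_0,\dots,e_{N-1}$ with pairwise scalar products at most $1-2\delta/\beta$, where $N\ge\max\{2,c\,\delta^{-(n-1)/2}\}$. Let $m=N\lfloor\beta/(2\delta)\rfloor$. For $j=lN+i<m$ with $0\le i<N$, put

$$u_j=e_i,\qquad y_j=(\beta/2+l\delta)e_i.$$

Define $P_0=(\beta/2)B$ and $P_{j+1}=\operatorname{conv}(P_j\cup\{y_j+\delta u_j\})$.

If $l=0$, then $y_j\in P_0$. Otherwise $y_j=y_{j-N}+\delta u_{j-N}\in P_{j-1}$. The set $P_j$ is generated by points of norm at most $\|y_j\|$ and by points $(\|y_j\|+\delta)e_{i'}$ with $i'\ne i$. All of them have scalar product at most $\|y_j\|$ with $e_i$. ■

### 4.2 Lipschitz Functions

**Theorem 4.1** Fix $n\ge2$ and $M>1$. Let $\mathcal F$ be the class of $M$-Lipschitz quasiconvex functions $f:B\to[0,1]$. Then, as $\varepsilon\to0$,

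$$\sup_{f\in\mathcal F}\ln\kappa(f,\varepsilon)=\left(\frac{n-1}{n+1}+o(1)\right)\frac1\varepsilon\ln\frac1\varepsilon.$$

**Proof. Upper bound.** Put $\tau=\varepsilon/\ln(1/\varepsilon)$ and $m=\lceil1/(\varepsilon-\tau)\rceil$. For $0\le j\le m$, let $t_j=\min f+j(\varepsilon-\tau)$ and $K_j=L_{t_j}(f)$. Thus $K_m=B$. With $\delta_j$ as in Lemma 4.1, define

$$w_0=1,\qquad w_{j+1}=w_j\left(1+\frac{M\delta_j}{\tau}\right),\qquad g(x)=\frac M\tau\max_j\,w_j\operatorname{dist}(x,K_j).$$

The function $g$ is convex and nonnegative. For $x\in K_j$ and $i<j$,

$$\frac M\tau w_i\operatorname{dist}(x,K_i)\le\sum_{l=i}^{j-1}\frac M\tau w_l\delta_l=w_j-w_i.$$

Hence $g\le w_j-1$ on $K_j$.

Let $f(y)\ge f(x)+\varepsilon$, and take the least $j$ with $x\in K_j$. Then $f(y)\ge t_j+\tau$, so $\operatorname{dist}(y,K_j)\ge\tau/M$. Thus $g(y)\ge w_j\ge g(x)+1$, and $g$ is a substitute.

By Lemma 4.1 and Hölder's inequality, the mean of the $\delta_j$ is at most $Cm^{-2/(n+1)}$. Concavity of the logarithm gives

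$$\ln\kappa(f,\varepsilon)\le\ln w_m\le m\ln\left(1+Cm^{-2/(n+1)}/\tau\right),$$

which is the required bound.

**Lower bound.** Apply Lemma 4.2 with $\beta=1-1/M$ and $\delta=c\,\varepsilon^{2/(n+1)}$, where $c$ is so small that $m\ge1/\varepsilon$. Put

$$K_t=P_{\lfloor t/\varepsilon\rfloor}+(t/M)B\subset B,\qquad0\le t\le1.$$

Let $f(x)$ be the least $t$ with $x\in K_t$, and let $f=1$ outside $K_1$. This function is quasiconvex. It is $M$-Lipschitz because $K_t+(s/M)B\subset K_{t+s}$.

Let $g$ be a substitute with profile $\varphi$, and write $\varphi_j=\varphi(j\varepsilon)$. For $1\le j\le1/\varepsilon-1$, put $z=y_j+(j+1)\varepsilon u_j/M$. Lemma 4.2 gives

$$f(z)\ge(j+1)\varepsilon,\qquad f(z+\delta u_j)\le(j+1)\varepsilon,\qquad f(z-2\varepsilon u_j/M)\le(j-1)\varepsilon.$$

In particular, $g(z)\ge\varphi_j+1$. Comparing the two difference quotients of $g$ at $z$, we find

$$\varphi_{j+1}-\varphi_j\ge\frac{M\delta}{2\varepsilon}(\varphi_j-\varphi_{j-1}+1).$$

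Hence $\operatorname{osc}g\ge(M\delta/(2\varepsilon))^{\lfloor1/\varepsilon\rfloor-1}$. Since $\delta/\varepsilon=c\,\varepsilon^{-(n-1)/(n+1)}$, the theorem follows. ■

### 4.3 Continuous Functions

A preference has no given numerical scale. It is then natural to measure the error by distance, as in the density theorems [13, 15].

**Definition 4.1** Let $\kappa^*(f,\varepsilon)$ be the infimum of $\operatorname{osc}g$ over the bounded convex functions $g$ on $B$ with the following property. We have $g(y)\ge g(x)+1$ whenever $f(y')>f(x')$ for all $x',y'\in B$ with $\|x'-x\|\le\varepsilon$ and $\|y'-y\|\le\varepsilon$.

This quantity does not change under strictly increasing transformations of $f$.

**Theorem 4.2** Fix $n\ge2$. There are constants $c,C>0$, depending only on $n$, such that for all small $\varepsilon$,

$$c\,\varepsilon^{-(n+1)/2}\le\sup_f\ln\kappa^*(f,\varepsilon)\le C\,\varepsilon^{-(n+1)/2}.$$

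The supremum is over all continuous quasiconvex functions on $B$.

**Proof. Upper bound.** Put $\delta=\varepsilon/2$, and let $K_0$ consist of one minimizer of $f$. Given $K_j$, let $K_{j+1}$ be the intersection of $B$, the set $K_j+\delta B$, and all level sets of $f$ that are not contained in $K_j+\delta B$.

By induction, the sets $K_j$ are nested, and each is comparable under inclusion with every level set. Indeed, a level set not contained in $K_j+\delta B$ contains both $K_j$ and $K_{j+1}$. Every other level set is contained in $K_{j+1}$.

Suppose that $K_{j+1}\ne B$. Then some level sets are not contained in $K_j+\delta B$. By convexity, each of them has a point at distance exactly $\delta$ from $K_j$. They are nested and compact, so $K_{j+1}$ has such a point too. Lemma 4.1 now shows that $K_m=B$ for some $m\le C\varepsilon^{-(n+1)/2}$.

Define

$$g(x)=\frac1\delta\max_{j\le m}2^{j+1}\operatorname{dist}(x,K_j).$$

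Since $2^{i+1}(j-i)\le2^j$ for $i<j$, we have $g\le2^j$ on $K_j$. At distance at least $\delta$ from $K_j$, we have $g\ge2^{j+1}$.

Let $x,y$ be as in Definition 4.1. Then $\operatorname{dist}(y,L_{f(x)}(f))>\varepsilon$. Take the least $j$ with $K_j\supset L_{f(x)}(f)$. By comparability, $K_j\subset L_{f(x)}(f)+\delta B$. Hence $\operatorname{dist}(y,K_j)\ge\delta$, and $g(y)\ge g(x)+1$. Thus $\kappa^*(f,\varepsilon)\le2^m$.

**Lower bound.** Apply Lemma 4.2 with $\beta=1/2$ and $\delta=12\varepsilon$. Put

$$K_t=P_{\lfloor t\rfloor}+\varepsilon(1+t/m)B,\qquad0\le t\le m.$$

Let $f(x)$ be the least $t$ with $x\in K_t$, and let $f=m$ outside $K_m$. This function is quasiconvex and Lipschitz, hence continuous.

Let $g$ satisfy Definition 4.1, and put $\varphi_j=\sup_{P_j}g$. For $1\le j<m$, we have $f\le j$ within distance $\varepsilon$ of $P_j$. Also $f>j$ within distance $\varepsilon$ of $y_j+4\varepsilon u_j$. Therefore

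$$\varphi_j+1\le g(y_j+4\varepsilon u_j)\le\tfrac23\varphi_{j-1}+\tfrac13\varphi_{j+1}.$$

It follows that $\varphi_{j+1}-\varphi_j\ge2(\varphi_j-\varphi_{j-1})+3$. So $\operatorname{osc}g\ge2^{m-1}$, where $m\ge c\,\varepsilon^{-(n+1)/2}$. ■

## Conclusion

We determined the precision needed to replace a quasiconvex objective by one convex objective for all feasible sets. For continuously differentiable functions without critical points, the exponential rate is an explicit integral. For a Lipschitz gradient and compact level sets, we found the order of the logarithmic cost of each function on a range of noncritical levels. Without differentiability, we found the worst case asymptotically for Lipschitz functions, and up to constant factors for continuous functions.

The lower bounds apply to this reduction only; they do not limit algorithms that work with $f$ directly. Even for a linear fractional objective, the reduction can need of order $1/\varepsilon$ digits. This is a reason to build algorithms for (1.1) and (1.2) on the quasiconvex optimality conditions themselves.
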